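\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Gaussian overlaps for an arbitrary external source]{Gaussian eigenvector overlaps for an arbitrary external source: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_t=A+H_t$, where $A$ is a deterministic real symmetric or complex Hermitian matrix and $H_t$ is a GOE or GUE matrix of variance $t$. We determine exactly when the overlap between the $i$-th eigenvector of $X_t$ and the $j$-th eigenvector of $A$ is asymptotically Gaussian, up to its sign or phase. Nothing is assumed about the spectrum of $A$, the noise level or the dimension. The overlap is Gaussian in the limit if and only if an explicit number $\eps_{ij}$ tends to zero, and its variance is then the one predicted by free probability. We also show that $\eps_{ij}\le C|i-j|^{-1/4}$ with an absolute constant $C$. Hence, for every source, the overlaps become Gaussian as $|i-j|\to\infty$, whether the eigenvalue lies in the bulk, at an edge, at a cusp or is isolated. Finitely many overlaps that satisfy the criterion and share one index are asymptotically independent. The proofs follow the eigenvector flow along a random characteristic that is steered towards a prescribed eigenvalue.
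\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a deterministic $N\times N$ matrix, real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), and let
\begin{equation}
X_t=A+H_t .
\end{equation}
Here $H$ is the Brownian motion whose marginals are GOE or GUE matrices, normalized by $\E|H_t(jk)|^2=t$ for $j\ne k$ and $\E H_t(jj)^2=2t/\beta$. One thinks of the external source $A$ as a signal and of $X_t$ as a noisy measurement of it. We write $a_1\ge\dots\ge a_N$ and $\lambda_1(t)\ge\dots\ge\lambda_N(t)$ for the two spectra, and $|\psi_j^0\rangle$, $|\psi_i^t\rangle$ for the eigenvectors. The overlaps $\langle\psi_i^t|\psi_j^0\rangle$ describe how the noise redistributes the eigenvectors of the signal.

Allez, Bun and Bouchaud \cite{ABB}, following \cite{WW,AB}, studied these overlaps for a source made of a smooth density and finitely many spikes. (Their time variable is $Nt$ in our normalization.) They treated perturbative, crossover and macroscopic times separately, and also separated bulk from isolated eigenvectors. They obtained a formula for the mean squared overlaps from a local Burgers equation, and conjectured that the overlaps of one initial eigenvector with several bulk eigenvectors are asymptotically independent and Gaussian.

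Gaussian eigenvector statistics have been established in several settings. For Wigner matrices, see Bourgade and Yau \cite{BY} and the later work \cite{MY,BL}. The result closest to ours is due to Benigni \cite{Ben}. He proved the conjecture in the bulk at mesoscopic times, for general Wigner noise, when the density of states of $A$ is bounded above and below in a window. Quadratic forms of bulk eigenvectors of deformed Wigner matrices are treated in \cite{CEHK}, and \cite{TO,BS} give derivations in the physics literature. Sources of finite rank have their own theory \cite{BGN,BKYY,CDM}. It shows that overlaps need not be centered Gaussians even when they are small: Bao and Wang \cite{BW} and Bao, Wang and Zhu \cite{BWZ} found different limit laws at the critical point where a spike meets the bulk.

Each of these theorems assumes a particular shape for the spectrum near the eigenvalue considered. We ask instead which overlaps are Gaussian when the source is arbitrary. The answer depends on one point of the upper half plane for each eigenvector. For $\Im z>0$, let $\theta_k=\arg(z-a_k)\in(0,\pi)$ and
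\begin{equation}\label{QPD}
Q(z)=\sum_k\frac1{|z-a_k|^2},\quad
\Psi(z)=\sum_k(\theta_k-\sin\theta_k\cos\theta_k),\quad
\Delta(z)=\sum_k\sin^3\theta_k\,e^{-\ii\theta_k}.
\end{equation}
Let $\omega_i=\omega_i(t)$ be the unique point with
\[
Q(\omega_i)=1/t,\qquad \Psi(\omega_i)=\pi(i-\tfrac12),
\]
and set
\begin{equation}\label{peps}
p_{ij}=\frac t{|\omega_i-a_j|^2},\qquad
\eps_{ij}=\frac{\Im\omega_i}{|\Delta(\omega_i)|\,|\omega_i-a_j|}.
\end{equation}
As we explain in subsection \ref{s:field}, $\omega_i$ is the free subordination function at the classical location of $\lambda_i(t)$. Thus $p_{ij}$ is the overlap formula of \cite{ABB}, evaluated for the exact spectrum of $A$. If $i$ is treated as a continuous variable, then $\eps_{ij}=\frac2\pi|\partial_i\log(\omega_i-a_j)|$. So $\eps_{ij}$ measures how quickly $\omega_i-a_j$ changes from one eigenvector to the next.

Let $g$ be a centered Gaussian variable with $\E|g|^2=1$, real if $\beta=1$ and circular if $\beta=2$. Limits are taken along arbitrary sequences of dimensions, sources, times $t>0$, indices and vectors, with $\beta$ fixed. Vectors are real when $\beta=1$.

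\begin{theorem}\label{t:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\eps_{ij}\to0$.
\item[(ii)] $|\langle\psi_i^t|\psi_j^0\rangle|^2/p_{ij}$ converges to $|g|^2$, in law and with all moments.
\item[(iii)] Some deterministic rescaling of $|\langle\psi_i^t|\psi_j^0\rangle|^2$ converges in law to $|g|^2$.
\end{enumerate}
Moreover, there is an absolute constant $C$ such that, for all $N,A,t,i,j$,
\begin{equation}\label{epsbound}
\eps_{ij}^4\le C\min\Big(\frac1{|i-j|},\,Np_{ij}^2\Big).
\end{equation}
In particular, {\rm(ii)} holds whenever $|i-j|\to\infty$.
\end{theorem}

Whatever the source, non-Gaussian behavior is therefore confined to a bounded distance from the diagonal of the overlap matrix. The second bound in \eqref{epsbound} covers every overlap with $p_{ij}=o(N^{-1/2})$. This includes all overlaps of variance $O(1/N)$, at edges and cusps as well as in the bulk.

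Our second result concerns other directions and joint laws.

\begin{theorem}\label{t:joint}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\phi\ne0$ be a deterministic vector. If
\[
\eps_i(\phi):=\frac{\Im\omega_i}{|\Delta(\omega_i)|}\,
\frac{\|(\omega_i-A)^{-2}\phi\|}{\|(\omega_i-A)^{-1}\phi\|}\longrightarrow0,
\]
then $|\langle\psi_i^t|\phi\rangle|^2/\big(t\|(\omega_i-A)^{-1}\phi\|^2\big)$ converges to $|g|^2$.
\item[(b)] Take a fixed number of distinct pairs $(i,j)$, each with $\eps_{ij}\to0$, that all have the same $j$ or all have the same $i$. Then the variables $|\langle\psi_i^t|\psi_j^0\rangle|^2/p_{ij}$ converge jointly to independent copies of $|g|^2$.
\end{enumerate}
Both convergences hold in law and with all moments.
\end{theorem}

Part (b) with a common $j$ is the Gaussian conjecture of \cite{ABB}, now for any source and under a condition that is also necessary. The pairs cannot be arbitrary: for $N=2$ the two off-diagonal overlaps have the same modulus.

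Our laws are averaged over all the noise, including the eigenvalues. Unlike \cite{Ben}, we treat only Gaussian noise. We do not give rates of convergence.

The paper is organized as follows. Section \ref{s:traj} constructs our main tool. Following the resolvent along characteristics of the Burgers equation is a familiar method \cite{SW,HL}. We modify it by keeping $\Psi$ exactly constant, which forces the characteristic to end on the $i$-th eigenvalue and removes the need for local laws or rigidity estimates. Section \ref{s:size} deduces a priori bounds on the overlaps. Gaussian fluctuations then arise in two ways. When $|\Delta(\omega_i)|$ is large, the eigenvector mixes with many similar neighbors (section \ref{s:bulk}). When $|\omega_i-a_j|\gg\Im\omega_i$, the overlap is fed directly by the noise (section \ref{s:far}). Section \ref{s:non} shows that in all other cases the tails are too thin to be Gaussian. Three technical proofs are given in the appendices.

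The letters $c,C$ denote positive absolute constants unless a dependence is indicated, and $\asymp$ means equality up to such constants.

\section{Eigenvector trajectories and characteristics}\label{s:traj}

The law of $X_t$ is continuous in $A$ for the total variation distance, and $\omega_i$ is continuous in the $a_k$ by Lemma \ref{l:field} below. We may therefore assume in all proofs that $A$ has simple spectrum. Replacing $A$ by $A/\sqrt t$, we may also take $t=1$ when convenient.

\subsection{The eigenvector flow}

The eigenvalues never collide, and the eigenpairs of $X_s$ can be realized as the solution of
\begin{gather*}
d\lambda_k=\sqrt{2/\beta}\,dB_k+F_k\,ds,\qquad F_k=\sum_{l\ne k}\frac1{\lambda_k-\lambda_l},\\
d|\psi_k\rangle=\sum_{l\ne k}\frac{dw_{lk}}{\lambda_k-\lambda_l}|\psi_l\rangle
-\frac12\sum_{l\ne k}\frac{ds}{(\lambda_k-\lambda_l)^2}|\psi_k\rangle ;
\end{gather*}
see \cite[section 4.3]{AGZ} and \cite{BY}. The $B_k$ are independent standard Brownian motions, and $w$ is a copy of $H$ independent of them. We write $(\F_s)$ for the filtration of $(B,w)$. Conditioning on $\lambda$ means conditioning on the whole eigenvalue path.

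For a vector $\phi$, put $e_k(s)=|\langle\psi_k^s|\phi\rangle|^2$. It\^o's formula gives
\[
de_k=(\cL e)_k\,ds+d\cN_k,\qquad (\cL f)_k=\sum_{l\ne k}\frac{f_l-f_k}{(\lambda_k-\lambda_l)^2},
\]
with local martingales $\cN_k$ driven by $w$. For complex coefficients $f_k$, the bracket of $\sum_kf_k\,d\cN_k$ is at most
\begin{equation}\label{bracket}
4\sum_{k<l}\frac{|f_k-f_l|^2}{(\lambda_k-\lambda_l)^2}\,e_ke_l\,ds .
\end{equation}
(The bracket of a complex process is the sum of those of its real and imaginary parts.) The conditional mean $u=\E[e\,|\,\lambda]$ solves the overlap equation $\dot u=\cL u$ of \cite{WW,BY,ABB}, which obeys the maximum principle. If $\dot\pi=-\cL\pi$, then $\sum_k\pi_ku_k$ is constant.

We shall also use a symmetry. For $s<s'$, the matrix $(\langle\psi_k^{s'}|\psi_l^s\rangle)_{k,l}$ is a function of $\lambda$ and of the increments of $w$ on $[s,s']$. Given $\lambda$ and $\F_s$, its law is invariant under conjugation by diagonal matrices of signs ($\beta=1$) or phases ($\beta=2$), because the law of $w$ is. We call this the \emph{sign symmetry}.

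\subsection{Field lines}\label{s:field}

Define $Q,\Psi,\Delta$ by \eqref{QPD} for any configuration $\lambda_1\ge\dots\ge\lambda_N$ in place of the $a_k$. For $z=x+\ii y$, write
\[
r_k=|z-\lambda_k|,\qquad n=y^2Q=\sum_k\sin^2\theta_k,\qquad \Delta_k=\sin^3\theta_k\,e^{-\ii\theta_k}.
\]
Differentiation gives
\begin{equation}\label{diff}
-y^2\,dQ+\ii\,d\Psi=\frac2y\sum_k\Delta_k\,(dz-d\lambda_k).
\end{equation}
Thus the level lines of $\Psi$ are orthogonal to those of the potential $Q$, and we call them field lines. We will often use
\begin{equation}\label{S4}
\sum_k\sin^4\theta_k=-\Im\Delta\le|\Delta|\le n .
\end{equation}
A \emph{label} is a real number $\kappa$ within distance $1/4$ of $\{1,\dots,N\}$.

\begin{lemma}\label{l:field}
For each label $\kappa$ and each $T>0$ there is a unique point $z=\Omega_\kappa(\lambda,T)$ with $Q=1/T$ and $\Psi=\pi(\kappa-\frac12)$. It is smooth in $(\lambda,T)$, and the following hold at this point.
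\begin{enumerate}
\item[(a)] $|\Delta|\ge1/7$.
\item[(b)] Both $y$ and $n$ are nondecreasing in $T$, and $|\partial z/\partial\log T|\le4ny$.
\item[(c)] If $\kappa=i$ is an integer, then $n\ge1$ and $r_i\le ny$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(\theta)=\theta-\sin\theta\cos\theta$, so that $h(\pi-\theta)=\pi-h(\theta)$. On $[0,\pi/2]$, differentiation shows that
\[
h(\theta)=\tfrac23\sin^3\theta\cos\theta+\tfrac83\int_0^\theta\sin^4,
\qquad 0\le h(\theta)\le\tfrac\pi2\sin^3\theta .
\]
With $k_0=\#\{k:\lambda_k>x\}$ and \eqref{S4}, it follows that
\begin{equation}\label{count}
|\Psi-\pi k_0|\le\min\Big(\frac{2+4\pi}3|\Delta|,\ \frac\pi2n\Big).
\end{equation}
On the line $\Psi=\pi(\kappa-\frac12)$ the left side is at least $\pi/4$. This proves (a).

For fixed $y$, the function $\Psi$ decreases strictly in $x$ from $N\pi$ to $0$, so the line is a smooth graph over $y>0$. By \eqref{diff}, it can be parametrized upwards by $dz=\overline\Delta\,dv$. Then
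\[
dQ=-\frac{2|\Delta|^2}{y^3}dv,\qquad
dn=\frac2y\Big(n\sum_k\sin^4\theta_k-|\Delta|^2\Big)dv .
\]
So $Q$ decreases strictly, and $n$ is nondecreasing by the Cauchy--Schwarz inequality. Since $1/7\le y^2Q\le N$, each value of $Q$ is taken exactly once. Smoothness and the derivative bound follow from \eqref{diff} and (a).

For (c), suppose that $\lambda_i>x$. For $k\le i$ we have $\sin\theta_k\le\sin\theta_i$ and $h(\theta_k)\ge\pi-\frac\pi2\sin^3\theta_k$. Hence $\Psi\ge\pi i-\frac\pi2n\sin\theta_i$, that is, $n\sin\theta_i\ge1$. If $\lambda_i\le x$, use the indices $k\ge i$ in the same way.
\end{proof}

We have $\omega_i(t)=\Omega_i(a,t)$, and we can already prove \eqref{epsbound}. Every $a_k$ between $\Re\omega_i$ and $a_j$ has $\sin\theta_k\ge\sin\theta_j$, so $|j-k_0|\le|\Delta|/\sin^4\theta_j$ by \eqref{S4}. With \eqref{count} and (a), this gives $|i-j|\le C|\Delta|/\sin^4\theta_j$. Also $\sum_k\sin^4\theta_k\ge n^2/N$ and $p_{ij}=\sin^2\theta_j/n$. Therefore
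\[
\eps_{ij}^4=\frac{\sin^4\theta_j}{|\Delta|^4}\le7^3\,\frac{\sin^4\theta_j}{|\Delta|}
\le C\min\Big(\frac1{|i-j|},Np_{ij}^2\Big).
\]

The link with free probability is not needed in the proofs, but it explains the definitions. By Biane \cite{Bia}, the map $z\mapsto E=z+t\sum_k(z-a_k)^{-1}$ sends the curve $Q=1/t$ to the real axis and inverts the subordination function. The density at $E$ of the free convolution, normalized to have mass $N$, is $y/(\pi t)$. Along the curve, $dE=2\ii t\Delta y^{-2}dz=-(t/y)\,d\Psi$. So $\Psi/\pi$ is the mass to the right of $E$.

\subsection{A characteristic that follows one eigenvalue}

Let $T_0=t$ and $dT_s=-\alpha_s\,ds$, and put
\[
z_s=x_s+\ii y_s=\Omega_\kappa(\lambda(s),T_s),\qquad p_k(s)=\frac{T_s}{|z_s-\lambda_k(s)|^2}.
\]
The $p_k$ form a probability vector. We use two choices of $\alpha$.

The \emph{free characteristic}, with label $\kappa$ and horizon $t$, has $\alpha\equiv1$ for $s<t$. For $\kappa=i$, its position $z_s$ is the point $\omega_i$ of the source $X_s$ and the remaining time $t-s$.

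The \emph{slowed characteristic} has $\kappa=i$, $t=1$ and $\alpha_s=\alpha(n_s)$. Here $\alpha$ is a Lipschitz function with values in $[0,1]$, equal to $0$ below $K$ and to $1$ above $2K$, and $K\ge2$ is a constant. As $T\to0$ we have $y^2\le NT\to0$. Since the spectrum stays simple, $n<K$ for small $T$, uniformly in $s\le1$. Hence $T_s$ stays positive on $[0,1]$, and
\[
\sigma=\inf\{s:n_s\le2K\}<1 .
\]

Errors will be measured by two clocks,
\[
dR=\frac{ds}{y_s^2},\qquad dJ=\frac{1-\alpha_s}{T_s}\,ds,\qquad R_0=J_0=0 .
\]
For a free characteristic $J=0$. For the slowed one $J_1\le1$, because $T_s\ge T_1=\int_0^1(1-\alpha_s)ds$. We call a real or complex continuous semimartingale $Y$ \emph{tame} if its drift is bounded in modulus by $C(dR+K\,dJ)$ and its bracket by $C\,dR$. The letter $Y$ may denote a different tame process in each formula.

For weights $f=(f_k)$, define
\[
U_s[f]=\sum_k\frac{f_k}{z_s-\lambda_k},\qquad
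M_s[f]=\sum_kp_kf_k=-\frac{T_s}{y_s}\Im U_s[f],\qquad G_s=U_s[1].
\]
Thus $U[e]$ is the local resolvent. For $\kappa=i$, the value $M_0[e]=t\|(\omega_i-A)^{-1}\phi\|^2$ is the predicted variance of $\langle\psi_i^t|\phi\rangle$.

\begin{lemma}\label{l:ito}
We have $dz=G\,ds+y\,dY$, and $\log(y/T)$ is tame. If the weights $f(s)$ are nonnegative, adapted and $C^1$, then
\[
dU[f]=|\Im U[f]|\,dY+U[\dot f-\cL f]\,ds,\qquad
dM[f]=M[f]\,dY+M[\dot f-\cL f]\,ds .
\]
For $f=e$ the same formulas hold without their last terms. In particular, $\log M[f]$ and $\log|\Im U[f]|$ are tame if $f\not\equiv0$ is either $e$ or a nonnegative solution of the overlap equation.
\end{lemma}

The proof is in Appendix \ref{a:ito}. The constants do not depend on the configuration, and this is what allows arbitrary sources. A first consequence is a concentration bound.

\begin{lemma}\label{l:conc}
Consider a free characteristic with horizon $t$, and let $0<s_*<t$. Put
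\[
\bar y_s=y_0\Big(1-\frac st\Big),\qquad b=\frac{y_0^2(t-s_*)}{t\,s_*},\qquad
\varrho=\inf\{s:y_s^2/\bar y_s^2\notin(\tfrac12,2)\}.
\]
Then $\P(\varrho\le s_*)\le Ce^{-cb}$. For every tame $Y$ and $0<\delta\le1$,
\[
\P\Big(\sup_{s\le s_*}|Y_s-Y_0|\ge\delta\Big)\le Ce^{-c\delta^2b}.
\]
\end{lemma}

\begin{proof}
Up to time $\varrho\wedge s_*$ we have $R\le2\int_0^{s_*}\bar y_s^{-2}ds=2/b$. The exponential martingale inequality gives the second bound for the process stopped at $\varrho$. Applying it to $\log(y/T)$ gives the first bound, which then removes the stopping.
\end{proof}

\section{Size of the overlaps}\label{s:size}

\begin{proposition}\label{p:size}
For all $N,A,t,i,\phi$ and $m\ge1$, with $M_0=t\|(\omega_i-A)^{-1}\phi\|^2$,
\[
\E|\langle\psi_i^t|\phi\rangle|^{2m}\le C_mM_0^m,\qquad
\E|\langle\psi_i^t|\phi\rangle|^2\ge cM_0 .
\]
\end{proposition}

We take $t=1$ and use the slowed characteristic. The next lemma, proved in Appendix \ref{a:exp}, says that its accumulated error is of order one.

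\begin{lemma}\label{l:exp}
For each $m$, all $K\ge K(m)$ and every tame $Y$,
\[
\E e^{mR_1}+\E\sup_{s\le1}e^{m|Y_s-Y_0|}+\E\sup_{\sigma\le s\le1}n_s^m\le C_{m,K}.
\]
\end{lemma}

\subsection{Upper bound}

Lemma \ref{l:field}(c) gives $p_i\ge n^{-3}$, so $e_i(1)\le n_1^3M_1[e]$. Since $\log M[e]$ is tame, the upper bound follows from Lemma \ref{l:exp} and the Cauchy--Schwarz inequality.

By the Markov property, it has a conditional form. For every $\F_s$-measurable $\phi$, with $\hat z=\Omega_i(\lambda(s),1-s)$,
\begin{equation}\label{cond}
\E\big[e_i(1)^m\,\big|\,\F_s\big]\le C_m\Big(\sum_k\frac{(1-s)\,e_k(s)}{|\hat z-\lambda_k(s)|^2}\Big)^m .
\end{equation}

\subsection{Lower bound}

Fix $K=K(1)$ and let $u=\E[e\,|\,\lambda]$. Note that $n/T=(y/T)^2$. By Lemma \ref{l:exp}, there are a number $u_*=cM_0$ and an event $\mathcal E$ of probability at least $1/2$ on which
\[
M_s[u]\ge2u_*\ \text{ and }\ n_s\asymp n_0T_s\ \text{ for all }s,\qquad n_s\le C\ \text{ for }s\ge\sigma .
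\]
Let $I=[1-\delta/n_0,1]$, where $\delta\le1$ is a small constant. Before $\sigma$ we have $T_s=1-s$. Hence on $\mathcal E$ we have $1\le n_s\le C$ and $T_s\asymp1/n_0$ throughout $I$.

Let $\pi$ solve $\dot\pi=-\cL\pi$ with $\pi_k(1)=\delta_{ki}$. It is a probability vector, and $\pi_k(s)$ is the mean of $|\langle\psi_i^1|\psi_k^s\rangle|^2$ given $\lambda$ and $\F_s$. Call $k$ \emph{close} at time $s$ if $r_k\le4ny$, and let $P(s)$ be the $\pi(s)$-mass of the close indices. Since $1-s\le T_s$, Lemma \ref{l:field}(b,c) gives $|\hat z-z_s|\le2ny$. So $|\hat z-\lambda_k|\ge r_k/2$ when $k$ is not close. By \eqref{cond}, $\E[1-P(s)\,|\,\F_s]\le C(1-s)/T_s$. Therefore, if $\delta$ is small enough,
\begin{equation}\label{close}
\E[P(s);\mathcal E]\ge\tfrac12-C\delta\ge\tfrac14,\qquad s\in I .
\end{equation}

Now work on $\mathcal E$, with $s\in I$. If $k$ is close, then $|\lambda_k-\lambda_l|\le5nr_l$ for every $l$. Hence $(\lambda_k-\lambda_l)^{-2}\ge c_1n_0p_l$ for a constant $c_1>0$. Put $v_k=\min(u_k,u_*)$. We claim that for almost every $s$,
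\[
\dot v_k\ge(\cL v)_k+c_1n_0(u_*-v_k)\mathbf 1_{k\text{ close}} .
\]
Where $u_k\ge u_*$, this holds because $(\cL v)_k\le0$. Where $u_k<u_*$, we have
\[
\dot v_k-(\cL v)_k=\sum_{l\ne k}\frac{(u_l-u_*)_+}{(\lambda_k-\lambda_l)^2},
\qquad \sum_lp_l(u_l-u_*)_+\ge M_s[u]-u_*\ge u_* .
\]
It follows that $\Phi=\sum_k\pi_kv_k$ is nondecreasing, is at most $u_i(1)$, and satisfies $\dot\Phi\ge c_1n_0(u_*P-\Phi)$. Integrating over $I$ gives
\[
(1+c_1\delta)\,u_i(1)\ge c_1n_0u_*\int_IP(s)\,ds .
\]
Taking expectations on $\mathcal E$ and using \eqref{close} proves the lower bound. \qed

\section{Eigenvectors with many similar neighbors}\label{s:bulk}

By \eqref{diff}, $\omega_i$ moves by about $\Im\omega_i/|\Delta|$ when $i$ changes by one. The condition $|\Delta(\omega_i)|\to\infty$ is therefore our substitute for being in the bulk.

In this section $L$ is a large parameter. We write $o(1)$ for a quantity that tends to zero in probability when we first follow the sequence and then let $L\to\infty$.

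\begin{proposition}\label{p:bulk}
Let $t=1$ and fix $\ell$. Take distinct indices $i_1,\dots,i_\ell$ and vectors $\phi_\mu$ with $\|(\omega_{i_\mu}-A)^{-1}\phi_\mu\|=1$. Assume that $|\Delta(\omega_{i_\mu})|\to\infty$ for every $\mu$, and that the ratios of the heights $\Im\omega_{i_\mu}$ are bounded. Put $\tau=\max_\mu(\Im\omega_{i_\mu})^{-2}$ and $s_0=1-L^2\tau$. Then, for fixed $\xi_\mu\ge0$,
\[
\E\Big[\exp\Big(-\sum_\mu\xi_\mu|\langle\psi_{i_\mu}^1|\phi_\mu\rangle|^2\Big)\,\Big|\,\F_{s_0}\Big]
=\prod_\mu\E e^{-\xi_\mu|g|^2}+o(1).
\]
\end{proposition}

In the proof, constants may depend on $\ell$ and on the bound for the ratios. By \eqref{S4}, $\tau\to0$. Put
\[
s_1=1-L\tau,\qquad D=L^{1/8}.
\]
We use the free characteristics with labels $i_\mu$ and horizon $1$. Lemma \ref{l:conc} applies to them up to time $s_1$, with $b\ge L$. So tame processes vary by $o(1)$ before $s_1$. The event $\mathcal E$ that $\varrho>s_1$ for all $\ell$ characteristics has probability $1-o(1)$. In the first two steps we fix $\mu$ and omit it from the notation.

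\subsection{Truncation}

First we check that $\omega_k(t')$ hardly moves. Since $\Delta=y^3\sum_k(z-a_k)^{-2}(\bar z-a_k)^{-1}$, inequality \eqref{S4} gives $|d\Delta|\le6|\Delta||dz|/y$. Hence $|\Delta|\ge c|\Delta(\omega_i)|$ on the disc $|z-\omega_i|\le y_0/2$. By \eqref{diff}, the map $z\mapsto-y_0^2Q+\ii\Psi$ expands lengths on this disc by at least $c|\Delta(\omega_i)|/y_0$. A segment of bounded length starting at the image of $\omega_i$ thus lifts to a path whose length is negligible compared with $y_0$. By uniqueness in Lemma \ref{l:field},
\begin{equation}\label{stable}
\frac{|\omega_k(t')-\omega_i(1)|}{y_0}\to0,\qquad \|(\omega_k(t')-A)^{-1}\phi\|\to1,
\end{equation}
whenever $|k-i|$ and $|t'-1|/\tau$ stay bounded.

We now show that large components at time $s_0$ carry little weight:
\begin{equation}\label{trunc}
\sum_kp_k(s_0)e_k(s_0)\mathbf 1_{e_k(s_0)>D}=o(1).
\end{equation}
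Run a second free characteristic, marked by primes, with label $i$ and horizon $s_0+L^3\tau$. At time $s_0$ we have $T'=LT$. By \eqref{stable} and Lemma \ref{l:conc}, with probability $1-o(1)$ we also have $M'[e]\le2$ and $n'\le CL^3$ at that time. Lemma \ref{l:field}(b,c) gives $|z-z'|\le2n'y'$.

If $r_k\ge4n'y'$, then $p_k\le3p_k'/L$. These indices contribute at most $6/L$ to \eqref{trunc}. The other indices are consecutive and include $i$. Since $\sum_kp_k=1$, there are at most $(4n'y')^2/T\le CL^{10}$ of them. For $|k-i|\le CL^{10}$, Proposition \ref{p:size} and \eqref{stable} give $\P(e_k(s_0)>D)\le CD^{-88}=CL^{-11}$ far enough along the sequence. A union bound proves \eqref{trunc}.

Let $\tilde\phi$ be obtained from $\phi$ by deleting its components on those $|\psi_k^{s_0}\rangle$ for which $e_k(s_0)>D$. By \eqref{cond} and \eqref{trunc},
\begin{equation}\label{replace}
\langle\psi_i^1|\phi-\tilde\phi\rangle=o(1),\qquad
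\sum_kp_k(s_0)|\langle\psi_k^{s_0}|\tilde\phi\rangle|^2=1+o(1).
\end{equation}

\subsection{Flattening of the mean squared overlaps}\label{s:flat}

From now on, let $e$ denote the squared components of any $\F_{s_0}$-measurable vector with $\max_ke_k(s_0)\le4D$. For $s\ge s_0$, the mean $u(s)=\E[e(s)\,|\,\lambda,\F_{s_0}]$ is an adapted solution of the overlap equation with $0\le u\le4D$. We show that its variance $V=M[u^2]-M[u]^2$ decays.

We have $\partial_s(u_k^2)-(\cL u^2)_k=-\sum_{l\ne k}(u_k-u_l)^2/(\lambda_k-\lambda_l)^2$. Moreover $p_k+p_l=p_kp_l(r_k^2+r_l^2)/T$ and $(\lambda_k-\lambda_l)^2\le2(r_k^2+r_l^2)$. This gives a Poincar\'e inequality valid for every configuration:
\[
\sum_{k<l}(p_k+p_l)\frac{(u_k-u_l)^2}{(\lambda_k-\lambda_l)^2}
\ge\frac1{2T}\sum_{k<l}p_kp_l(u_k-u_l)^2=\frac V{2T}.
\]
By Lemma \ref{l:ito}, the drift of $V$ is at most $-V/(2T)+CD^2/y^2$. Before $\varrho$ we have $y^2\ge T^2/(2\tau)$, so the drift of $V/\sqrt T$ is at most $CD^2\tau T^{-5/2}$. Integrating up to $\varrho\wedge s_1$, we obtain
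\begin{equation}\label{flat}
\E[V_{s_1};\mathcal E]\le CD^2(L^{-1/2}+L^{-1})\le CL^{-1/4}.
\end{equation}

\subsection{Gaussian fluctuations}

Put $v_k^\mu=\langle\psi_{i_\mu}^1|\psi_k^{s_1}\rangle$ and $c_k^\mu=\langle\psi_k^{s_1}|\tilde\phi_\mu\rangle$. By the sign symmetry, given $\F_{s_1}$, the moduli $|\langle\psi_{i_\mu}^1|\tilde\phi_\mu\rangle|$ have the joint law of
\[
\Big|\sum_k\zeta_kv_k^\mu c_k^\mu\Big|,\qquad \mu=1,\dots,\ell,
\]
where the $\zeta_k$ are uniform signs or phases, independent of each other and of everything else. By Lyapunov's central limit theorem and \eqref{replace}, it suffices to prove
\begin{equation}\label{lyap}
\sum_k|v_k^\mu c_k^\mu|^4=o(1),\qquad
\sum_kv_k^\mu\overline{v_k^\nu}\,c_k^\mu\overline{c_k^\nu}=\delta_{\mu\nu}+o(1).
\end{equation}

On $\mathcal E$ we have $p_k\le1/n\le2/L$ at time $s_1$, for each characteristic. So \eqref{cond} gives
\begin{equation}\label{ipr}
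\E\Big[\sum_k|v_k^\mu|^4;\mathcal E\Big]\le C/L .
\end{equation}
Let $\mathcal H$ be generated by $\lambda$, $\F_{s_0}$ and the increments of $w$ after $s_1$. The $v_k^\mu$ are $\mathcal H$-measurable. For $e$ as in subsection \ref{s:flat}, the sign symmetry and Khintchine's inequality give
\begin{equation}\label{khin}
\E[e_k(s)^2\,|\,\mathcal H]\le3(4D)^2,\qquad s_0\le s\le s_1 .
\end{equation}
Since $D^2/L\to0$, the last two bounds prove the first half of \eqref{lyap}.

For the second half, put $q_k=v_k^\mu\overline{v_k^\nu}$, and solve $\dot\pi=-\cL\pi$ with $\pi(s_1)=q$. Given $\mathcal H$, the process $\sum_k\pi_ke_k$ is a martingale on $[s_0,s_1]$, and
\[
\frac d{ds}\sum_k|\pi_k|^2=2\sum_{k<l}\frac{|\pi_k-\pi_l|^2}{(\lambda_k-\lambda_l)^2}.
\]
By \eqref{bracket} and \eqref{khin}, the conditional variance of its final value is at most $CD^2\sum_k|q_k|^2$, which is $o(1)$ by \eqref{ipr}. Hence
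\[
\sum_kq_ke_k(s_1)=\sum_kq_ku_k(s_1)+o(1).
\]
Let $M$ and $V$ refer to the label $i_\mu$ at time $s_1$. Since $\sum_k|v_k^\nu|^2=1$,
\[
\Big|\sum_kq_k(u_k-M[u])\Big|^2\le\sum_k|v_k^\mu|^2(u_k-M[u])^2 .
\]
By \eqref{cond}, the right side has mean at most $CV$ given $\F_{s_1}$. Orthonormality gives $\sum_kq_k=\delta_{\mu\nu}$. Together with \eqref{flat}, this yields
\[
\sum_kq_ke_k(s_1)=\delta_{\mu\nu}M[u]+o(1).
\]
For $\mu=\nu$, apply this to $\tilde\phi_\mu$. Then $M[u]=1+o(1)$ by \eqref{replace} and tameness. For $\mu\ne\nu$, apply it to $\tilde\phi_\mu+\iota\tilde\phi_\nu$ with $\iota^{2\beta}=1$, and polarize. This proves \eqref{lyap} and Proposition \ref{p:bulk}. \qed

\section{Transverse components}\label{s:far}

At an edge, at a cusp or at an isolated eigenvalue, $|\Delta(\omega_i)|$ can stay bounded, and the argument of section \ref{s:bulk} does not apply. We show that the components on eigenvectors of $A$ far from $\omega_i$ are still Gaussian, by Stein's method \cite{Ste}.

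\subsection{The resolvent at an eigenvalue}

The estimates of this subsection hold for every source and every index $i$. Take $t=1$ and the slowed characteristic, so that $\omega_i=x_0+\ii y_0$ with $y_0\ge1$. Write $Z\prec a$ if $\E|Z/a|^m\le C_{m,K}$ for each $m$ and all $K\ge K(m)$. Only finitely many moments will be used, so $K$ can be fixed. For any vector, at time $1$,
\begin{equation}\label{prec}
\begin{gathered}
r_i\prec1/y_0,\qquad 1/T_1\prec y_0^2,\qquad z_1-G_1-\omega_i\prec y_0,\\
M_1[e]\prec M_0[e],\qquad U_1[e]-U_0[e]\prec y_0M_0[e].
\end{gathered}
\end{equation}
Indeed, Lemma \ref{l:exp} controls $n_1$, $M[e]$, $|\Im U[e]|$ and $(y/T)^{\pm1}$. The first two bounds then follow from $r_i\le n^2T/y$ and $1/T\le(y/T)^2$. The last one follows from $dU=|\Im U|\,dY$ and the Burkholder--Davis--Gundy inequality. The same argument gives $\sup_s|G_s-G_0|\prec y_0$. The third bound follows by integrating $dz=G\,ds+y\,dY$, since $y\le y/T$.

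Put
\[
\gamma=\sum_{k\ne i}\frac1{(\lambda_i-\lambda_k)^2},\qquad \Theta=F_i-\lambda_i+x_0,
\]
both at time $1$. For $k\ne i$ we have $r_k\le(1+r_i\sqrt\gamma)|\lambda_i-\lambda_k|$. Hence, for every $k$, with the first fraction omitted when $k=i$,
\begin{equation}\label{reduced}
\Big|\frac1{\lambda_i-\lambda_k}-\frac1{z_1-\lambda_k}\Big|\le\frac{r_i(1+r_i\sqrt\gamma)}{T_1}\,p_k .
\end{equation}

\begin{lemma}\label{l:rep}
The variables $\gamma/y_0^2$ and $\Theta/y_0$ are tight, uniformly in $N$, $A$ and $i$.
\end{lemma}

The statement for $\gamma$ is a level repulsion estimate, proved in Appendix \ref{a:rep}. The statement for $\Theta$ then follows from \eqref{prec}, \eqref{reduced} and
\[
\Theta=(F_i-G_1)-(z_1-G_1-\omega_i)+(z_1-\lambda_i)-\ii y_0 .
\]

\subsection{Gaussian fluctuations}

\begin{proposition}\label{p:far}
Let $t=1$ and $\|(\omega_i-A)^{-1}\phi\|=1$. Assume that $\delta:=y_0\|(\omega_i-A)^{-2}\phi\|\to0$. Then, for every $\xi>0$,
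\begin{equation}\label{farlimit}
\E\big[\Xi\,e^{-\xi e_i(1)}\big]-\E[\Xi]\,\E e^{-\xi|g|^2}\longrightarrow0
\end{equation}
with $\Xi=1$. If $\phi$ is an eigenvector of $A$, this also holds with $\Xi=\exp(-\sum_l\xi_le_l(1))$, where $l$ ranges over a bounded number of indices different from $i$ and the $\xi_l\ge0$ may vary along the sequence.
\end{proposition}

\begin{proof}
Put $v=(x_0-A)|\omega_i-A|^{-2}\phi$ and $\phi'=(x_0-A)v$. We write $M[v]$ for $M$ applied to the squared components of a vector $v$. Expanding in the eigenbasis of $A$ gives
\begin{equation}\label{vphi}
\begin{gathered}
M_0[\phi-\phi']\le\delta^2,\qquad M_0[\phi']\le1,\qquad M_0[v]\le\delta^2/y_0^2,\\
\langle v|(\omega_i-A)^{-1}\phi'\rangle=1+O(\delta).
\end{gathered}
\end{equation}
By Proposition \ref{p:size}, we may replace $\phi$ by $\phi'$. If $\phi$ is an eigenvector, then $\phi'$ is a multiple of it, and $\Xi$ keeps its form. Write
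\[
v_k=\langle\psi_k^1|v\rangle,\quad c_k=\langle\psi_k^1|\phi'\rangle,\quad e_k=|c_k|^2,\quad
S=\sum_{k\ne i}\frac{\bar v_kc_k}{\lambda_i-\lambda_k}.
\]
Let $\chi_0$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. For a fixed large $D$, put $\chi=\chi_0\big((\gamma+\Theta^2)/(Dy_0^2)\big)$. Since $|\partial_{\lambda_i}\gamma|\le2\gamma^{3/2}$ and $\partial_{\lambda_i}\Theta=-\gamma-1$, we have $|\chi\Theta|+|\partial_{\lambda_i}\chi|\le C_Dy_0$.

We first show that
\begin{equation}\label{Sone}
\E[\chi|S-1|]\le C_D\,\delta .
\end{equation}
The vectors $\sqrt{y_0/\delta}\,v+\iota\sqrt{\delta/y_0}\,\phi'$, with $\iota^{2\beta}=1$, have $M_0\le4\delta/y_0$. Apply the last bound of \eqref{prec} to them and polarize. With \eqref{vphi}, this gives $\langle v|(z_1-X_1)^{-1}\phi'\rangle-1\prec\delta$. By \eqref{reduced}, this matrix element differs from $S$ by at most
\[
\frac{r_i(1+r_i\sqrt\gamma)}{T_1}\sqrt{M_1[v]M_1[\phi']}.
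\]
On the support of $\chi$, this is $\prec\sqrt D\,\delta$. This proves \eqref{Sone}.

Let $\Pi=|\psi_i^1\rangle\langle\psi_i^1|$. The eigenvalue equation gives
\[
\langle v|H_1\Pi\phi'\rangle=e_i+(\lambda_i-x_0)\bar v_ic_i .
\]
Multiply by $\chi\,\Xi f(e_i)$, where $f(x)=e^{-\xi x}$, and integrate by parts in $H_1$. This is legitimate: the factors other than $H_1$ are bounded, are smooth off a set of codimension at least two, and have gradients bounded by multiples of $1+\max_{k\ne l}|\lambda_k-\lambda_l|^{-1}$, which is integrable. In the eigenbasis of $X_1$, the derivatives in a direction $W$ are
\[
d\lambda_k=W_{kk},\qquad
d\Pi=\sum_{k\ne i}\frac{W_{ki}|\psi_k\rangle\langle\psi_i|+W_{ik}|\psi_i\rangle\langle\psi_k|}{\lambda_i-\lambda_k},
\]
and the covariance is $\E W_{kl}W_{k'l'}=\delta_{kl'}\delta_{lk'}+(\frac2\beta-1)\delta_{kk'}\delta_{ll'}$. We obtain
\begin{align*}
\E[\chi\Xi\,e_if]={}&\E\Big[\chi\Xi\,S\Big(f+\frac2\beta e_if'\Big)\Big]
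+\E\Big[\Xi f\,\bar v_ic_i\Big(\chi\Theta+\frac2\beta\partial_{\lambda_i}\chi\Big)\Big]\\
&-\frac2\beta\sum_l\E\Big[\chi\Xi\,e_if\,\frac{\xi_l\bar v_lc_l}{\lambda_l-\lambda_i}\Big].
\end{align*}
The second term tends to zero, because $c_if$ is bounded and $\E|v_i|\le C\delta/y_0$. The third term is present only when $\phi$ is an eigenvector, with eigenvalue $a_j$, say. In that case $\bar v_lc_l=e_l/(x_0-a_j)$ and $\xi_le_l\Xi\le1$. The term is therefore $O(\sqrt D\,y_0/|x_0-a_j|)=O(\sqrt D\,\delta)$.

Use \eqref{Sone}, and then let $D\to\infty$ with the help of Lemma \ref{l:rep}. This gives
\[
\E\Big[\Xi\Big(\big(1+\tfrac{2\xi}\beta\big)e_i-1\Big)e^{-\xi e_i}\Big]\longrightarrow0 .
\]
The pair $(e_i,\Xi)$ is tight. For any limit point, $\Phi(\xi)=\E[\Xi e^{-\xi e_i}]$ solves $(1+2\xi/\beta)\Phi'=-\Phi$. Hence $\Phi(\xi)=\Phi(0)(1+2\xi/\beta)^{-\beta/2}$, which is \eqref{farlimit}.
\end{proof}

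\subsection{Proof of Theorem \ref{t:joint}}

By Proposition \ref{p:size}, convergence in law implies convergence of moments. We take $t=1$ and pass to subsequences freely.

For (a), either $|\Delta(\omega_i)|\to\infty$ and Proposition \ref{p:bulk} applies, or $|\Delta(\omega_i)|$ is bounded and Proposition \ref{p:far} applies.

For (b) with a common $i$, every combination $\phi$ of the given $\psi_j^0$ has $\eps_i(\phi)\le\max_j\eps_{ij}$. Multiply $\psi_i^1$ by an independent uniform sign or phase, and apply (a) and the Cram\'er--Wold theorem.

For (b) with a common $j$, we factorize the joint Laplace transform. Proposition \ref{p:far} removes, one at a time, the indices with bounded $|\Delta(\omega_i)|$. Divide the other indices into groups, so that the heights $\Im\omega_i$ have bounded ratios within a group, and ratios tending to $0$ or $\infty$ between groups. Proposition \ref{p:bulk}, applied to the highest group, gives its limit law conditionally on $\F_{s_0}$, where $s_0=1-L^2\tau$. By induction on the number of groups, it remains to show that the overlaps of the lower groups are asymptotically $\F_{s_0}$-measurable for each fixed $L$.

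Let $i$ belong to a lower group, so that its height satisfies $y_0^2\tau\to0$. Normalize the vector so that $M_0[e]=1$, and put $Z=\chi_0(\gamma/(Dy_0^2))e^{-\xi e_i}$, a function of $X_1$. In Hilbert--Schmidt norm,
\[
\|\nabla\gamma\|\le4\gamma^{3/2},\qquad
\|\nabla e_i\|^2=2e_i\sum_{k\ne i}\frac{e_k}{(\lambda_i-\lambda_k)^2}
\le2e_i(1+r_i\sqrt\gamma)^2\frac{M_1[e]}{T_1}.
\]
So $\E\|\nabla Z\|^2\le C_{D,\xi}\,y_0^2$ by \eqref{prec}. The Gaussian Poincar\'e inequality for $H_1-H_{s_0}$ gives
\[
\E\operatorname{Var}(Z\,|\,\F_{s_0})\le C_{D,\xi}\,L^2\tau y_0^2\longrightarrow0 .
\]
Lemma \ref{l:rep} removes the cutoff as $D\to\infty$. \qed

\section{Non-Gaussian overlaps}\label{s:non}

\subsection{Thin tails}

The variable $|g|^2$ has an exponential tail. When $\eps_{ij}$ is not small, the tail of the squared overlap is much thinner.

\begin{proposition}\label{p:tail}
If $\eps_{ij}\ge\eps>0$, then for all $v\ge0$,
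\[
\P\big(|\langle\psi_i^t|\psi_j^0\rangle|^2>v\,p_{ij}\big)\le C_\eps\,e^{-c_\eps v^2}.
\]
\end{proposition}

\begin{proof}
Take $t=1$ and $\phi=\psi_j^0$, and let $L$ be a large multiple of $8$. We bound $e_i(1)$ using a characteristic that ends above $\lambda_i(1)$, and show that it must start far from $a_j$.

For a label $\kappa$ and $b>0$, let $T=T(\kappa,b)$ solve $Tn_0=b$, where $n_0$ is the value of $n$ at $z_0=\Omega_\kappa(a,1+T)$. By Lemma \ref{l:field}, the solution is unique and increasing in $b$, and $T/b$ is nonincreasing. Note that
\begin{equation}\label{bdef}
b=y_0^2\,(1-Q(z_0)).
\end{equation}
Run the free characteristic with label $\kappa$ and horizon $1+T$ up to time $1$. Its parameter in Lemma \ref{l:conc} is $b=y_0\bar y_1$. Let $\mathcal B=y^2+n$, computed for the configuration $\lambda(1)$, so that $\mathcal B(z_1)=b\,y_1^2/\bar y_1^2$. With probability at least $1-Ce^{-cb}$,
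\begin{equation}\label{net}
\frac b2<\mathcal B(z_1)<2b,\qquad y_1|\Im U_1[e]|\le\frac{Cb}{|z_0-a_j|^2}.
\end{equation}
Except on an event of probability $Ce^{-cL}$, these bounds hold for all labels $\kappa\in\Z\pm\frac14$ with $|\kappa-i|\le13L$ and all integers $b\in[L/8,8L]$. Assume that they do.

Choose $\eta>0$ with $\mathcal B(\lambda_i+\ii\eta)=L$. On the segment from $\lambda_i-\eta+\ii\eta$ to $\lambda_i+\eta+\ii\eta$, every term of $\Psi$ decreases, and the $i$-th term decreases by more than $\pi/2$. So the segment contains a point $z^*=\Omega_\kappa(\lambda(1),T^*)$ with $\kappa\in\Z\pm\frac14$. Passing from $\lambda_i+\ii\eta$ to $z^*$ changes each $r_k$ by a factor of at most $2$, so $L/4\le\mathcal B(z^*)\le4L$. At most $2n(z^*)\le8L$ eigenvalues lie between $\Re z^*$ and $\lambda_i$. Hence $|\kappa-i|\le13L$ by \eqref{count}.

The function $\mathcal B$ increases along the field line. By \eqref{net}, $T^*$ lies between $T(\kappa,L/8)$ and $T(\kappa,8L)$. Some integer $b\in[L/8,8L]$ therefore satisfies $0\le\log(T^*/T(\kappa,b))\le8/L$. By Lemma \ref{l:field}(b), the piece of field line from its endpoint $z_1$ to $z^*$ has $\int|dz|/y\le C$. Thus $|z_1-\lambda_i|\le Cy_1$, and
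\begin{equation}\label{tail1}
e_i(1)\le\frac{|z_1-\lambda_i|^2}{y_1}|\Im U_1[e]|\le\frac{CL}{|z_0-a_j|^2}.
\end{equation}

It remains to locate $z_0$. Let $y$, $r_k$ and $\Delta$ now refer to $\omega_i$, and write $|z_0-\omega_i|=\rho y$. Apply the inequality $1/r'^2\ge1/r_k^2-(r'^2-r_k^2)/r_k^4$ with $r'=|z_0-a_k|$, and sum over $k$. With \eqref{S4}, this gives
\[
1-Q(z_0)\le(2\rho+\rho^2)\,|\Delta|/y^2 .
\]
By \eqref{bdef}, it follows that $L/8\le(1+\rho)^4|\Delta|$. The hypothesis $\eps_{ij}\ge\eps$ implies $|\Delta|\le1/\eps$ and $r_j\le7y/\eps$. For $L\ge L(\eps)$ we conclude that $|z_0-a_j|\ge c_\eps L^{1/4}r_j$. By \eqref{tail1},
\[
\P\big(e_i(1)>C_\eps\sqrt L\,p_{ij}\big)\le Ce^{-cL},
\]
which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

The bound \eqref{epsbound} was proved in subsection \ref{s:field}. Theorem \ref{t:joint}(a) shows that (i) implies (ii), and (ii) clearly implies (iii).

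Suppose that (i) fails, and pass to a subsequence on which $\eps_{ij}\ge\eps>0$. By Proposition \ref{p:size}, along a further subsequence $|\langle\psi_i^t|\psi_j^0\rangle|^2/p_{ij}$ converges in law to a variable $Z$ with $\E Z\ge c$. Further rescaling by factors tending to $0$ gives the limit $0$, and factors tending to $\infty$ destroy tightness. So (iii) would force $Z$ to have the law of a positive multiple of $|g|^2$. Proposition \ref{p:tail} excludes this. \qed

\subsection{Factor model}

Let $A$ have a single nonzero eigenvalue $a_1>0$. By Theorem \ref{t:main}, the overlap $\langle\psi_i^t|\psi_1^0\rangle$ is asymptotically Gaussian as $i\to\infty$, however slowly, and at any time. We check that the condition $i\to\infty$ is necessary at the critical point $t=1$, $a_1=\sqrt{N-1}$.

Let $i$ be bounded and $N\to\infty$, and put $\theta=\arg\omega_i$. The equation for $\Psi$ gives $\theta=O(N^{-1/3})$, so $|\Delta|=O(1)$. The equation for $Q$ gives $0<(|\omega_i|-a_1)^3\le|\omega_i|$, so $|\omega_i-a_1|=O(N^{1/6})$. Since $|\Delta|\ge1/7$, either $\sin\theta_1\ge c$ or $\theta\ge cN^{-1/3}$. In the second case $\Im\omega_i\ge cN^{1/6}$. In both cases $\eps_{i1}$ stays away from zero. These are the overlaps whose limit laws were identified in \cite{BW,BWZ}.

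\section{Conclusion}

For GOE or GUE noise, the regimes distinguished in \cite{ABB} are governed by one criterion. An overlap is asymptotically Gaussian, with variance $t/|\omega_i-a_j|^2$, exactly when $\omega_i-a_j$ varies slowly with $i$. This can fail only when $|i-j|$ does not tend to infinity.

We have not identified the possible limit laws when the criterion fails. Proposition \ref{p:tail} only bounds their tails. We also leave open the corresponding criterion for sample covariance matrices, where the eigenvector dynamics used here is not available in the same form.

\appendix

\section{Proof of Lemma \ref{l:ito}}\label{a:ito}

Put $\varphi_k=1/(z-\lambda_k)=\sin\theta_k\,e^{-\ii\theta_k}/y$. Let $\cD$ be differentiation along the deterministic motion $\dot\lambda_k=F_k$, $\dot z=G$. From $\varphi_k-\varphi_l=(\lambda_k-\lambda_l)\varphi_k\varphi_l$ we obtain
\begin{equation}\label{burgers}
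\cD\varphi_k+(\cL\varphi)_k=-\varphi_k^3,\qquad
\sum_k\varphi_kF_k=\frac12\Big(G^2-\sum_k\varphi_k^2\Big).
\end{equation}
The first identity is the cancellation behind the local Burgers equation of \cite{ABB}. Summing it gives $\cD G=-\sum_k\varphi_k^3$. Now $Q=-\Im G/y$ and $\Psi=\Im\sum_k\log(z-\lambda_k)-y\Re G$, so
\begin{align*}
y^2(\cD Q-Q^2)&=-\frac1{y^2}\sum_k\sin^3\theta_k\sin3\theta_k,\\
\cD\Psi&=\sum_k\Big(\frac12\Im\varphi_k^2+y\Re\varphi_k^3\Big)=-\frac4{y^2}\sum_k\sin^5\theta_k\cos\theta_k .
\end{align*}
By \eqref{S4}, both expressions are $O(|\Delta|/y^2)$.

Since $\Omega_\kappa$ is smooth, we may write $dz=(G+y\zeta)\,ds+\sum_k\nu_k\,dB_k$. Apply It\^o's formula to the constraints $Q=1/T$ and $\Psi=\pi(\kappa-\frac12)$. By \eqref{diff}, the martingale parts give $\nu_k=\sqrt{2/\beta}\,\Delta_k/\Delta$. Hence
\[
\sum_k|\nu_k|^2\le\frac{2\sum_k\sin^4\theta_k}{|\Delta|^2}\le14 ,
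\]
and the brackets of $x-\lambda_k$ and $y$ are $O(ds)$.

Next consider the second order terms. The second derivatives of $r_k^{-2}$ are $O(r_k^{-4})$. For $h_k=h(\theta_k)$ we have
\[
\partial_xh_k=-2y^3/r_k^4,\qquad \partial_yh_k=2y^2(x-\lambda_k)/r_k^4 .
\]
Thus $\partial_x^2h_k$, $\partial_x\partial_yh_k$ and $\partial_y^2h_k-\frac2y\partial_yh_k$ are all $O(y^2/r_k^4)=O(\sin^4\theta_k/y^2)$. The remaining terms $\frac2y\partial_yh_k$ all multiply the same bracket $d\langle y\rangle$, and their sum is $4\Re\Delta/y^2$. So the second order terms in $-y^2dQ+\ii\,d\Psi$ add up to $O(|\Delta|/y^2)\,ds$.

Since $d(1/T)=\alpha Q^2ds$, the drift equation reads
\[
2\Delta\zeta=(1-\alpha)y^2Q^2+O(|\Delta|/y^2).
\]
Here $y^2Q^2=n/T$, $|\Delta|\ge1/7$, and $\alpha=1$ unless $n\le2K$. Therefore $|\zeta|\,ds\le C(dR+K\,dJ)$, which proves $dz=G\,ds+y\,dY$. Since $\Im G=-y/T$ and $d\log T=-ds/T+dJ$, the process $\log(y/T)$ is tame.

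For the weights, It\^o's formula gives
\[
d\varphi_k=\cD\varphi_k\,ds-\varphi_k^2\big(y\,dY-\sqrt{2/\beta}\,dB_k\big)+O(|\varphi_k|^3)\,ds .
\]
Multiply by $f_k$ and sum. Use \eqref{burgers}, the symmetry of $\cL$, and
\[
\sum_kf_k|\varphi_k|^2=\frac{|\Im U[f]|}y,\qquad \sum_kf_k|\varphi_k|^3\le\frac{|\Im U[f]|}{y^2}.
\]
This gives the formula for $dU[f]$. For $f=e$, the last term of that formula is replaced by $\sum_k\varphi_k\,d\cN_k$, and there is no covariation with $z$ or $\lambda$. By \eqref{bracket}, its bracket is at most $2|\Im U[e]|^2dR$, so it can be absorbed in $|\Im U[e]|\,dY$. The formulas for $M=-(T/y)\Im U$ follow by the product rule. \qed

\section{Proof of Lemma \ref{l:exp}}\label{a:exp}

We have $\log n=2\log(y/T)+\log T$ and $ds/T=n\,dR$. So, for a tame process $\widetilde Y$,
\begin{equation}\label{logn}
d\log n=-n\,dR+d\widetilde Y,\qquad
d\Big(\frac1n\Big)=dR-\frac{d\widetilde Y}n+\frac{d\langle\widetilde Y\rangle}{2n}.
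\end{equation}
Recall that $n\ge1$ and $J_1\le1$. Considering the cases $n>K$ and $n\le K$ shows that $dR/n\le dR/K+dJ$. Integrating the second identity gives
\[
R_1\le CK+\frac CKR_1+\cN_1,\qquad \langle\cN\rangle_1\le C\Big(\frac{R_1}K+1\Big),
\]
where $\cN$ now denotes a real local martingale starting from zero. Fix $q>0$ and take $K$ large in terms of $q$. Then $R_1\le CK+2\cN_1$ and $8q^2\langle\cN\rangle_1\le qR_1+Cq^2$. Consequently
\[
qR_1=2qR_1-qR_1\le C_{q,K}+4q\,\cN_1-8q^2\langle\cN\rangle_1 .
\]
The exponential supermartingale now gives $\E e^{qR_1}\le C_{q,K}$.

Let $Y$ be tame. We may assume that it is real, with martingale part $\cN'$. Its total drift is at most $C(R_1+K)$. Also
\[
e^{\pm m\cN'_s}\le\mathcal Z_s^{1/4}e^{Cm^2R_1},\qquad
\mathcal Z=\exp\big(\pm4m\cN'-8m^2\langle\cN'\rangle\big),
\]
and $\E\sup_s\mathcal Z_s^{1/2}\le2$ by the maximal inequality. The Cauchy--Schwarz inequality gives the bound for $Y$. Finally, \eqref{logn} gives $n_s\le2K\exp(\widetilde Y_s-\widetilde Y_\sigma)$ for $s\ge\sigma$. \qed

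\section{Proof of the level repulsion estimate in Lemma \ref{l:rep}}\label{a:rep}

Let $d_1\le\dots\le d_{N-1}$ be the distances from $\lambda_i(1)$ to the other eigenvalues, and put
\[
\Gamma_m=y_0^2+\sum_{l>m}d_l^{-2},\qquad\text{so that }\ \Gamma_0=y_0^2+\gamma .
\]
The eigenvalues with $r_k\ge2r_i$ contribute at most $4/T_1$ to $\gamma$, and there are at most $4r_i^2/T_1$ others. By \eqref{prec}, for each $\delta>0$ there are $m_0$ and $C_\delta$, depending only on $\delta$, with $\P(\Gamma_{m_0}>C_\delta y_0^2)\le\delta$. It is enough to prove that, for $1\le m\le N-1$ and $q\ge1$,
\begin{equation}\label{cluster}
\P\big(d_m^{-2}\ge64q^2\,\Gamma_m\big)\le C_mq^{-2}.
\end{equation}
Indeed, outside these events $\Gamma_{m-1}\le(1+64q^2)\Gamma_m$ for each $m\le m_0$.

The ordered eigenvalues have density proportional to
\[
\prod_{k<l}|\lambda_k-\lambda_l|^\beta\,e^{-\frac\beta4\sum_k\lambda_k^2}\,\mathcal I(\lambda),\qquad
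\mathcal I(\lambda)=\int e^{\frac\beta2\operatorname{Tr}(AO\operatorname{diag}(\lambda)O^*)}\,dO,
\]
where $dO$ is Haar measure. The index $i$ and its $m$ nearest neighbors form one of at most $m+1$ intervals of indices. Fix this cluster, and dilate its points about their mean by the factor $q$. This map is linear and injective, with Jacobian $q^m$.

On the event in \eqref{cluster}, the cluster stays within $\frac38\Gamma_m^{-1/2}$ of the original $\lambda_i$, while the other eigenvalues are at distance at least $\Gamma_m^{-1/2}$ from it. So the order is preserved. The three parts of the density change as follows.
\begin{itemize}
\item The Vandermonde factor inside the cluster is multiplied by at least $q$.
\item $\mathcal I$ does not decrease. It is convex and symmetric, and the original configuration is a convex combination of permutations of the dilated one. This is the known Schur convexity of spherical integrals \cite{MN}.
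\item The potential $\beta\sum_l\log|x-\lambda_l|-\beta x^2/4$, with $l$ outside the cluster, has second derivative $O(\Gamma_m)$ on the interval concerned. The mean of the cluster is fixed, so the sum of this potential over the cluster changes by $O(m)$.
\end{itemize}
The image of the event has probability at most one. The event itself, for the chosen cluster, therefore has probability at most $e^{Cm}q^{-2}$. This proves \eqref{cluster}. \qed

\end{document}
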